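# The Exact Cost of Divide-and-Conquer in Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer methods complete a large matrix by splitting its columns into $t$ blocks, factoring each block, and combining the factors. We determine, constant included, the smallest asymptotic error that any such method can attain under Gaussian noise, for every signal strength and every fixed number of communication rounds. The lower bound allows arbitrary base algorithms, arbitrary combination rules, and any number of bits that is sublinear in the number of observations. A spectral algorithm attains it with $O(n\log n)$ bits. For an $m\times n$ matrix with $m\le n$, one round of divide-and-conquer matches the asymptotic minimax risk of undivided estimation if and only if $t\le m/n+n/m$. Thus a square matrix can be split in two at no cost, but not in three.

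## 1 Introduction

When a dataset outgrows one machine, a natural remedy is to split it, analyze the pieces separately, and merge short summaries. The computational savings are easy to measure. The statistical cost is harder to assess, because a loss observed for one procedure might disappear with better summaries or a better merging rule.

We study this cost for the Divide-Factor-Combine (DFC) framework of Mackey, Talwalkar and Jordan (2015). Their master theorems bound the error of DFC by roughly twice the total error of its subproblems, and they ask whether this factor can be brought near one. The subproblems, however, are harder than the original problem, and their bound on the squared error for non-spiky matrices grows at least linearly in the number $t$ of blocks. We ask the end-to-end question: how close can any base algorithm and any combination step come to the best estimator that sees all the data?

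We answer with an explicit formula, in the regime where the signal singular values are comparable to those of the noise. The worst-case cost is exactly zero up to $t=m/n+n/m$, is positive beyond that point, and eventually grows like $\sqrt t$. The formula also gives the exact value of each further round of communication.

For one machine, exact asymptotic risks are known for singular value shrinkage (Gavish and Donoho, 2017; Dobriban, Leeb and Singer, 2020) and for Bayesian estimation (Miolane, 2017). For distributed principal component analysis, Garber, Shamir and Srebro (2017) and Fan et al. (2019) analyze particular aggregation rules and their limitations. Closest to our setting, arXiv:2503.03123 shows that the usual one-round method loses efficiency for weak local signals and that further iterations help.

Existing lower bounds are of two kinds. Those for general protocols give the order of the risk or of the communication (Zhang et al., 2013; Boutsidis, Woodruff and Zhong, 2016; Barnes, Han and Özgür, 2020). Others restrict the algorithm to first-order methods (Celentano, Montanari and Wu, 2020) or to linear queries (Simchowitz, El Alaoui and Recht, 2018; Kacham and Woodruff, 2023). Our bound is exact and leaves local computation unrestricted.

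Sec. 2 defines the problem and our algorithm. Sec. 3 outlines the analysis, and Sec. 4 states the results. Sec. 5 evaluates the formula, and Sec. 6 concludes. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute entry. The map $\mathcal P_\Omega$ zeroes all entries outside $\Omega$. The *score* of a density is the gradient of its logarithm, and $\mathrm{ent}$ denotes differential entropy. For random arrays, $\xi\approx\xi'$ means $\mathbb E\|\xi-\xi'\|_F^2=o(n)$. Constants $c,C$ may depend on fixed parameters but not on $n$.

## 2 The Divide-and-Conquer Framework

### 2.1 Noisy Matrix Completion

Let $M=L_0+Z\in\mathbb R^{m\times n}$, where $Z$ has independent standard normal entries. Each entry is revealed independently with probability $p$. The revealed set is $\Omega$, and $s=pmn$. Throughout, the rank bound $r$, the number of blocks $t$ and the number of rounds $R$ are fixed, while
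$$n\to\infty,\qquad n/m\to\phi\in(0,\infty),\qquad pn\ge\log^6n .$$
The *strengths* of $L_0$ and the *risk* of an estimate are
$$\lambda_\alpha(L_0)=\frac pm\,\sigma_\alpha(L_0)^2,\qquad \mathcal R(\hat L,L_0)=\frac pm\,\mathbb E\|\hat L-L_0\|_F^2,$$
where $\sigma_\alpha$ is the $\alpha$th singular value. Let $\mathcal L_K$ contain the matrices with rank at most $r$, strengths at most $K$, and $\sqrt{mn}\|L_0\|_\infty\le\|L_0\|_F\log^2n$. The last requirement is the spikiness condition of Negahban and Wainwright (2012).

### 2.2 Protocols

An *$R$-round protocol* has three steps.

- **(D step)** The columns are partitioned uniformly at random into $t$ blocks of $l=n/t$ columns. Machine $i$ receives the revealed entries $X_i=\mathcal P_\Omega(M_i)$ of block $i$.
- **(F step)** In each of $R$ rounds, the machines simultaneously post bit strings of prescribed lengths. A message may depend arbitrarily on the sender's block, on earlier rounds, and on shared randomness.
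- **(C step)** The estimate is an arbitrary function of the messages, the partition and the shared randomness.

We require that $o(s)$ bits be posted in total. Some such limit is needed, since $O(s\log n)$ bits convey all the data. The case $R=1$ includes DFC-Proj, DFC-RP and their ensemble versions, for any base algorithm whose factors can be stored in $o(s)$ bits.

### 2.3 The Risk Function

For a strength $\lambda>0$, put $a=\lambda/\phi$ and $b=\lambda/t$. Set $w_0=q_0=0$, and let $(w_k,q_k)$ be the largest solution in $[0,1)^2$ of
$$\frac1{1-w_k}=1+\epsilon+bq_k+(t-1)bq_{k-1},\qquad \frac1{1-q_k}=1+\epsilon+aw_k. \tag{1}$$
Here $\epsilon=0$, except in the proof of the lower bound. Define $\rho_R(0)=0$ and
$$\rho_R(\lambda)=\lambda(1-q_R)+\frac{\lambda q_R}{1+\lambda q_R}=\lambda\Big(1-\frac{\lambda q_R^2}{1+\lambda q_R}\Big). \tag{2}$$

Eliminating $w_k$ gives $q_k=F(q_k)$, where $F$ is an increasing, strictly concave, linear fractional map with $F(0)\ge0$ and $F(1)<1$. Hence $q_k$ is the larger root of a quadratic and is continuous in $(\lambda,\epsilon)$. When $q_k>0$, concavity gives
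$$F'(q_k)=ab(1-w_k)^2(1-q_k)^2<1. \tag{3}$$
For $\epsilon=0$,
$$\lambda q_1=\frac{(\lambda^2-t\phi)_+}{\lambda+\phi}. \tag{4}$$
In particular, $\rho_R(\lambda)=\lambda$ for $\lambda\le\lambda_c:=\sqrt{t\phi}$, the spectral threshold of a single block.

### 2.4 An Optimal Algorithm

Let $Y_i=X_i/\sqrt{pm}$. The function $y(\lambda)=\sqrt{(1+a)(1+b)/a}$ is increasing for $\lambda\ge\lambda_c$.

> **Algorithm 1** (parameters $K,\delta,T$).
>
> **Round 1.** Machine $i$ posts the top $r$ singular triples of $Y_i$. Let $P_i$ project onto its posted left vectors with singular values above $y(\lambda_c+\delta/2)$.
>
> Each posted triple of $Y_1$ with singular value $y(\hat\lambda)$, where $\hat\lambda\ge\lambda_c+\delta$, starts a *component*. Components are processed separately, with $a,b,w_k,q_k$ evaluated at $\hat\lambda$. If $x$ is the triple's left vector, compute from the posted triples
> $$\hat u_1=\sqrt{w_1}\,x,\quad \hat u_i=\frac{P_i\hat u_1}{w_1}\ \ (i>1),\quad \hat v_i=\frac{\sqrt a\,Y_i^\top\hat u_i}{1+a},\quad h_i=\frac{\hat u_i}{1-w_1}.$$
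>
> **Round $k\ge2$.** Machine $i$ sets $h=\sum_{j\ne i}h_j$ and $d=1+b+(t-1)bq_{k-1}$. It computes
> $$\hat u_i=\frac1d\sum_{\tau=0}^{T}\Big(\frac{aY_iY_i^\top}{(1+a)d}\Big)^{\tau}h,\quad \hat v_i=\frac{\sqrt a\,Y_i^\top\hat u_i}{1+a},\quad h_i=\frac{\hat u_i}{1-w_k}-h,$$
> and posts $\hat v_i$ and $h_i$.
>
> **Output.** Sum the matrices
> $$\sqrt{am/p}\;\frac{\sum_ih_i}{1+\hat\lambda q_R}\,[\hat v_1^\top\cdots\hat v_t^\top]$$
> over components, and project onto the Frobenius ball of radius $\sqrt{rKm/p}$.

Posted numbers are clipped to $[-n,n]$ and rounded toward zero to multiples of $1/n$, so the algorithm uses $O(n\log n)$ bits. Its first round resembles a reweighted DFC-Proj-Ens. Later rounds follow the pattern of approximate message passing (Rangan and Fletcher, 2012) and its multiprocessor form for regression (Ma, Lu and Baron, 2017). Recursion (1) is the corresponding state evolution.

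## 3 Roadmap of Theoretical Analysis

The simplest instance of our results is the following.

**Prototype (One Round, Square Matrices).** *Let $m=n$ and $r=1$. The smallest asymptotic risk that a one-round protocol can guarantee at strength $\lambda$ is $\lambda$ if $\lambda\le\sqrt t$, and otherwise is*
$$2+\frac{t-1}{\lambda+1}-\frac{\lambda+1}{\lambda^2+\lambda+1-t}.$$

The main difficulty is to exclude every possible message. We place a Gaussian prior on the factors of $L_0$ and show that the posterior stays nearly Gaussian, with variances given by (1). Each round is handled in three steps.

1. *Linearize the local posterior.* Given one block and the earlier messages, the score is nearly linear. Its coefficient is essentially the Bethe Hessian of the block (Saade, Krzakala and Zdeborová, 2015).
2. *Replace the block.* The messages are short, so the block is close in Frobenius norm to a fresh block independent of them. We take the fresh block from the same model with smaller prior variances. Equation (1) is exactly the condition under which the two Hessians match. Recentering a model to obtain another of the same type is familiar from spin glass theory (Subag, 2018).
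3. *Compute the score of the message.* An entropy comparison with the fresh model shows that this score is again nearly linear. Scores add across machines, as in Barnes, Han and Özgür (2020), which closes the induction.

## 4 Theoretical Analysis

### 4.1 Spectral Analysis of the Blocks

Put $\beta=\phi/t$, so that $b=a\beta$, and let $N_i=\mathcal P_\Omega(Z_i)/\sqrt{pm}$. We describe the limit of these matrices with the Fock space model of free probability (Nica and Speicher, 2006).

Take Hilbert spaces $\mathcal H,\mathcal K_1,\dots,\mathcal K_t$, isometries $A_i:\mathcal K_i\to\mathcal H$ and $B_i:\mathcal H\to\mathcal K_i$, and vectors $u_\alpha\in\mathcal H$, $v_{\alpha i}\in\mathcal K_i$. We require that the $u_\alpha$, the $v_{\alpha i}/\sqrt\beta$, and their images under all products of the isometries form orthonormal bases. The basis vectors descended from index $\alpha$ span *sector $\alpha$*.

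**Lemma 1 (Limit Model).** *Fix strengths $\lambda_\alpha>0$ and numbers $\kappa_\alpha\in(0,1]$. Let $\mathbf u_\alpha\in\mathbb R^m$ and $\mathbf v_{\alpha i}\in\mathbb R^l$ be independent of the $N_i$, with entries uniformly $o_P(1)$. Suppose that the Gram matrices of $(\mathbf u_\alpha)_\alpha$ and of each $(\mathbf v_{\alpha i})_\alpha$ converge in probability to $I$ and $\beta I$. Let*
$$Y_i=\sum_\alpha\kappa_\alpha\sqrt{a_\alpha}\,\mathbf u_\alpha\mathbf v_{\alpha i}^\top+N_i+E_i,\qquad\|E_i\|_2=o_P(1).$$
*Then the following hold, with limits in probability.*

*(i) Apply fixed products of the $N_i$, the $Y_i$ and their transposes to these vectors. The resulting inner products converge to those of the limit model, in which $N_i=A_i+\sqrt\beta B_i^*$.*

*(ii) On sector $\alpha$, the limit of $\sqrt{a_\alpha}Y_i$ has norm at most $c_\alpha:=\sqrt{(1+a_\alpha)(1+b_\alpha)}$.*

*(iii) If all $\kappa_\alpha=1$, each $\lambda_\alpha>\lambda_c$ produces one singular value of $Y_i$ converging to $y(\lambda_\alpha)$. All the others are at most $y(\lambda_c)+o_P(1)$, where $y(\lambda_c)=1+\sqrt\beta$.*

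### 4.2 Conservation of Gaussianity

Fix strengths $\lambda_1,\dots,\lambda_r>0$ and $\epsilon>0$. Let
$$L_0=U\gamma V^\top,\qquad\gamma=\mathrm{diag}(\gamma_\alpha),\qquad\gamma_\alpha^2=\lambda_\alpha/(pn), \tag{5}$$
where $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ are standard Gaussian. Write $\Theta=(U,V)$, and let $\Theta_i=(U,V_i)$ be the part that affects block $i$. The quantities $a,b,w_k,q_k$ now have one value for each $\alpha$. The operator $\mathrm{diag}(e,f)$ multiplies column $\alpha$ of the two parts of a pair by $e_\alpha$ and $f_\alpha$.

Given a protocol, we reveal extra information that the original messages ignore. The initial transcript $\Pi_0$ contains $\Omega$, the partition, the shared randomness, and $\epsilon\Theta+\sqrt\epsilon\,G$ for an independent standard Gaussian $G$. In round $k$, machine $i$ appends to its message $\mathbb E[\Theta_i\mid X_i,\Pi_{k-1}]$, clipped and rounded as in Sec. 2.4. The transcript after this round is $\Pi_k$. The total message length is still $o(s)$.

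Let $S_i$ be the gradient in $\Theta_i$ of the log-likelihood of $X_i$.

**Lemma 2 (Conservation of Gaussianity).** *For every protocol, every $k\le R$ and every $i$, there is a $\Pi_k$-measurable $h_{i,k}$ such that*
$$\mathbb E[S_i\mid\Theta,\Pi_k]\approx h_{i,k}-\mathrm{diag}(bq_k,\,aw_k)\,\Theta_i .$$

The coefficient of $\Theta_i$ does not depend on the protocol. Once the posterior means are posted, no other message of $o(s)$ bits adds precision.

### 4.3 Master Theorem

**Theorem 3 (Exact Risk of Divide-and-Conquer).**

*(i) Fix $\lambda_1,\dots,\lambda_r\in(0,K)$. For every sequence of $R$-round protocols, there are $L_0\in\mathcal L_K$ with strengths converging to these values such that*
$$\liminf_n\mathcal R(\hat L,L_0)\ge\sum_\alpha\rho_R(\lambda_\alpha).$$
*For $t=1$, this holds for all estimators, with no limit on bits.*

*(ii) For every $K,\delta'>0$, there are $\delta$ and $T$ such that, for all large $n$, Algorithm 1 satisfies*
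$$\mathcal R(\hat L,L_0)\le\sum_\alpha\rho_R(\lambda_\alpha(L_0))+\delta'\qquad\text{for all }L_0\in\mathcal L_K .$$

The lower bound applies to protocols that know the strengths, whereas Algorithm 1 estimates them. The minimax risk over $\mathcal L_K$ therefore converges to $r\max_{\lambda\le K}\rho_R(\lambda)$.

### 4.4 Consequences for DFC

Define the *price of division* as the ratio of the one-round minimax risk to the unrestricted minimax risk over $\mathcal L_K$, letting $n\to\infty$ and then $K\to\infty$.

**Corollary 4 (Price of Division).** *Let $\phi\ge1$.*

*(i) The price of division is $\sup_\lambda\rho_1(\lambda)/(1+\phi)$. It equals one if and only if $t\le\phi+1/\phi$.*

*(ii) For $t\ge\phi$, it lies between $\sqrt{t\phi}/(1+\phi)$ and $(\sqrt{t\phi}+1)/(1+\phi)$.*

*(iii) For DFC-Proj with any base algorithm of output rank $o(m)$, the corresponding ratio is at least $t/(1+\phi)$.*

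The linear dependence on $t$ in the guarantee of Mackey et al. is thus unavoidable for DFC-Proj. For the framework as a whole, it can be reduced to order $\sqrt t$ and no further.

**Corollary 5 (Value of a Round).** *Let $t\ge2$ and $\lambda>\lambda_c$. Then $\rho_R(\lambda)$ decreases strictly in $R$ and converges to the undivided risk. No fixed number of rounds attains that limit.*

## 5 Numerical Evaluation

For square matrices, Cor. 4 gives the following ratios.

| Blocks $t$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Price of division | 1 | 1.06 | 1.16 | 1.68 | 5.06 |
| Lower bound for DFC-Proj | 1 | 1.5 | 2 | 5 | 50 |

With $t=4$ and $\lambda=3$, the optimal risks after one, two and three rounds are $2.306$, $1.744$ and $1.674$. The undivided risk is $5/3$. At the aspect ratio of the Netflix matrix used by Mackey et al., about $26.7$, the price is one for up to 26 blocks.

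## 6 Conclusions

We have found the exact asymptotic risk of divide-and-conquer matrix completion and an algorithm that attains it. The analysis assumes Gaussian noise of known variance, bounded strengths, and fixed $r,t,R$. Two questions remain. First, what is the risk when the number of bits is a constant multiple of $s$? Second, what can be gained from overlapping subproblems, such as the row and column blocks of DFC-Nys? Our proof needs disjoint blocks and does not cover that variant.

## Appendix A. Proof of Lemma 1: Limit Model

We use two standard norm bounds. Suppose a matrix has independent standard normal entries on a fixed support, with at most $d_1$ entries per row and $d_2$ per column. For every $\eta>0$, its expected spectral norm is at most $(1+\eta)(\sqrt{d_1}+\sqrt{d_2})+C_\eta\sqrt{\log n}$ (Bandeira and van Handel, 2016, Thm. 3.1). With Gaussian concentration and Chernoff's bound, this gives
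$$\|N_i\|_2\le1+\sqrt\beta+o_P(1),\quad\text{with all moments of }\|N_i\|_2\text{ bounded}. \tag{6}$$
If $L$ is independent of $\Omega$ and $\|L\|_\infty\le C\log^2n/\sqrt{pn}$, the matrix Bernstein inequality (Tropp, 2012) gives
$$\|\mathcal P_\Omega(L)-pL\|_2=O_P\big(\|L\|_\infty\sqrt{pn\log n}\big)=o_P(\sqrt{pn}). \tag{7}$$

**(i)** It suffices to treat $x^\top Wx'$, where $W$ is a product of the $N_i$ and their transposes and $x,x'$ are among the given vectors. The joint law of the $N_i$ is invariant under signed permutations of the rows and of each block's columns.

Suppose $W$ maps one of these spaces to itself, and conjugate it by a uniform signed permutation. Over this randomization, $x^\top Wx'$ has mean $\langle x,x'\rangle$ times the normalized trace of $W$. The diagonal and off-diagonal terms have variances $O(\|W\|_2^2\|x\|_\infty^2)$ and $O(\|W\|_2^2/n)$. If $W$ maps between different spaces, independent signed permutations give mean zero and variance $O(\|W\|_2^2/n)$.

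The entries of the $N_i$ are independent and symmetric, with variance $1/m$ and higher moments $o(1/m)$. By the moment method, normalized traces concentrate, and only walks that traverse each edge of a tree twice contribute to the limit. Their weighted count is the sum over noncrossing pairings that computes the same word in the operators $A_i+\sqrt\beta B_i^*$ and their adjoints.

**(ii)** Take unit vectors $x\in\mathcal H$ and $z\in\mathcal K_i$ in one sector. Put $x_0=|\langle x,u\rangle|$, $x_1=\|A_i^*x\|$, $z_0=|\langle z,v_i\rangle|/\sqrt\beta$ and $z_1=\|B_i^*z\|$. Then $x_0^2+x_1^2\le1$ and $z_0^2+z_1^2\le1$, so
$$\langle x,\sqrt aY_iz\rangle\le(\sqrt a\,x_0,\sqrt a\,x_1,1)\cdot(\sqrt b\,z_0,1,\sqrt b\,z_1)\le\sqrt{(1+a)(1+b)} .$$

**(iii)** For $p=1$, this is the rectangular spiked model theorem of Benaych-Georges and Nadakuditi (2012). A spike of squared size $b$ produces an outlier of squared size $(1+b)(b+\beta)/b$ if $b^2>\beta$, and no outlier otherwise.

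For general $p$, discard $E_i$. Write the symmetric dilation of $Y_i$ as $\mathcal N+QJQ^\top$, where $\mathcal N$ is the dilation of $N_i$ and $Q$ has columns $(\mathbf u_\alpha,0)$ and $(0,\mathbf v_{\alpha i})$. For $z>\|N_i\|_2$, the number of eigenvalues above $z$ equals the number of eigenvalues of $JQ^\top(z-\mathcal N)^{-1}Q$ above one. By (i), (6) and the Neumann series, this fixed-size matrix has the same limit as for $p=1$. The limit has eigenvalue one at only finitely many $z$, and the claim follows. ∎

## Appendix B. Proof of Lemma 2: Conservation of Gaussianity

### B.1 Preliminaries

Fix a block with revealed set $\Omega_i$. For a pair $\xi=(\xi_U,\xi_V)\in\mathbb R^{m\times r}\times\mathbb R^{l\times r}$ and a matrix $X$ supported on $\Omega_i$, define
$$\Lambda(\xi)=\mathcal P_{\Omega_i}(\xi_U\gamma\xi_V^\top),\qquad[X]\xi=(X\xi_V\gamma,\;X^\top\xi_U\gamma).$$
Let $P_\xi$ be the law $N(\Lambda(\xi),I)$ on $\mathbb R^{\Omega_i}$. Its log-likelihood ratio against $P_0$ is
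$$\ell(X,\xi)=\tfrac12\langle\xi,[X]\xi\rangle-\tfrac12\|\Lambda(\xi)\|_F^2,\qquad\text{with}\quad\nabla_\xi\ell=[X]\xi-[\Lambda(\xi)]\xi. \tag{8}$$

On column $\alpha$, the symmetric operator $[X]$ is the dilation of $\gamma_\alpha X$. Define $[X]_c$ by capping the singular values of $\gamma_\alpha X$ at $c_\alpha$. Capping is a Frobenius projection onto a convex set, so
$$\|[X]_c-[X']_c\|_F^2\le\frac C{pn}\|X-X'\|_F^2. \tag{9}$$

View $\Omega_i$ as a bipartite graph whose vertices carry the rows of $\xi$. Let $pn\,\Gamma(\xi)$ be the largest sum of squared row norms over the neighbors of a vertex. The Cauchy–Schwarz inequality gives
$$\begin{gathered}\|[X]\xi\|_F^2\le C\,\Gamma(\xi)\|X\|_F^2,\qquad\|[\Lambda(\xi)]\|_2\le C\,\Gamma(\xi),\\ \|\Lambda(\xi)-\Lambda(\xi')\|_F^2\le C\big(\Gamma(\xi)+\Gamma(\xi')\big)\|\xi-\xi'\|_F^2 .\end{gathered} \tag{10}$$

Call $(\xi,X)$ *planted with variances $(e,f)$* if $\xi\sim N(0,\mathrm{diag}(e,f))$ is independent of $\Omega$, with $0<e,f\le1$, and $X\sim P_\xi$. Chernoff's bound then gives $\mathbb P(\Gamma(\xi)>x)\le(m+l)e^{-cpn(x-C)}$. By (6) and (10), the variables $\Gamma(\xi)$, $\|\xi\|_F/\sqrt n$ and $\|[X]\|_2$ have all moments bounded.

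By Jensen's inequality, the first two bounds also hold for rounded posterior means and their residuals. We use these moment bounds to upgrade convergence in probability to $\approx$.

**Lemma 6 (Planted Blocks).** *If $(\xi,X)$ is planted with variances $(e,f)$, then*
$$[\Lambda(\xi)]\xi\approx\mathrm{diag}(bf,ae)\,\xi\qquad\text{and}\qquad[X]_c\,\xi\approx[X]\xi .$$

*Proof.* Row $\mu$ of the first part of $[\Lambda(\xi)]\xi$ is row $\mu$ of $\xi_U$ times
$$\gamma\Big(\sum_{\nu:(\mu,\nu)\in\Omega_i}\xi_{V,\nu}^\top\xi_{V,\nu}\Big)\gamma .$$
This matrix is independent of $\xi_U$. Its mean is diagonal with entries $b_\alpha f_\alpha$, and its entries have variance $O(1/(pn))$. The second part is treated symmetrically.

By (7), Lem. 1 applies to $X/\sqrt{pm}$ with $\kappa=\sqrt{ef}$. Consider the spectral measure of $[X]$ at column $\alpha$ of $\xi/\sqrt m$. By parts (i) and (ii), it converges to a measure on $[-c_\alpha,c_\alpha]$. The integral of $(|x|-c_\alpha)_+^2$ therefore tends to zero, which proves the second claim. ∎

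**Lemma 7 (Linear Scores).** *Suppose the law of $\zeta$ given $\mathcal F$ has score $\approx-H\zeta$, where $H$ is $\mathcal F$-measurable and $cI\preceq H\preceq CI$. Then $\zeta$ can be coupled with $g$, of law $N(0,H^{-1})$ given $\mathcal F$, so that*
$$\zeta\approx g\qquad\text{and}\qquad\mathrm{ent}(\zeta\mid\mathcal F)=\mathrm{ent}(g\mid\mathcal F)+o(n).$$

*Proof.* For $Q=N(0,H^{-1})$, the inequalities of Talagrand (1996) and Gross (1975) state that
$$\tfrac c2W_2^2(P,Q)\le\mathrm{KL}(P\|Q)\le\tfrac1{2c}\int\|\nabla\log(dP/dQ)\|^2\,dP. \tag{11}$$
For the conditional law of $\zeta$, the right side has expectation $o(n)$. This gives the coupling. The entropy difference is
$$-\mathbb E\,\mathrm{KL}(P\|Q)+\tfrac12\mathbb E\big[\langle\zeta,H\zeta\rangle-\langle g,Hg\rangle\big]=o(n).\qquad∎$$

### B.2 The Induction

Given $\Pi_0$, the inputs that produce a particular $\Pi_k$ form a product $\prod_j\mathcal C_j^k$. The set $\mathcal C_j^k$ is determined by $\Pi_{k-1}$ and machine $j$'s latest message. Given $(\Theta,\Pi_k)$, the blocks are therefore independent, with laws $P_{\Theta_j}(\cdot\mid\mathcal C_j^k)$, and
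$$\mathbb E[S_j\mid\Theta,\Pi_k]=\nabla\log P_{\Theta_j}(\mathcal C_j^k). \tag{12}$$
For $k=0$ this vanishes, and the lemma holds.

Assume the lemma for $k-1$, and fix $i$. Write $X=X_i$ and $(w,q)=(w_k,q_k)$. Let $\mathcal G$ be generated by $\Pi_{k-1}$ and machine $i$'s round-$k$ message. That message contains the rounded posterior mean $\hat\Theta$. Put $\zeta=\Theta_i-\hat\Theta$. By (12), the quantity to compute is $\mathbb E[S_i\mid\zeta,\mathcal G]$.

**Step 1: the local posterior.** By (8) and Lem. 6,
$$S_i\approx[X]_c\Theta_i-\mathrm{diag}(b,a)\Theta_i. \tag{13}$$
The density of $\Theta$ given $(X,\mathcal G)$ is proportional to the product of the prior, the likelihood of $\Pi_0$, the factor $e^{\ell(X,\Theta_i)}$, and $\prod_{j\ne i}P_{\Theta_j}(\mathcal C_j^{k-1})$. By (12), (13) and the induction hypothesis, the $\Theta_i$-part of its score is $\approx h-H\Theta_i$. Here $h$ is $\Pi_{k-1}$-measurable and
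$$H=D-[X]_c,\qquad D=\mathrm{diag}\big(1+\epsilon+b+(t-1)bq_{k-1},\;1+\epsilon+a\big).$$
The cap ensures $\epsilon I\preceq H\preceq CI$.

A marginal score is a conditional expectation of the joint score, so the same approximation holds for the law of $\Theta_i$ given $(X,\mathcal G)$. Scores have mean zero, and hence
$$h\approx H\hat\Theta. \tag{14}$$
Thus the law of $\zeta$ given $(X,\mathcal G)$ has score $\approx-H\zeta$.

**Step 2: a fresh block.** Let $P'$ be the law, given $\Omega$, of a block planted with variances $(1-w,1-q)$. By convexity of relative entropy, $\mathbb E\,\mathrm{KL}(P'\|P_0)=O(n)$. The same bound holds for the law of $X$ given $\Pi_0$. Conditioning on the messages adds at most their total length, so
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid\mathcal G)\,\|\,P_0\big)=o(pn^2).$$

Apply the first inequality of (11) twice, with $Q=P_0$. We obtain a block $X'$ whose law given $\mathcal G$ is $P'$ and which satisfies $\mathbb E\|X-X'\|_F^2=o(pn^2)$. Draw it independently of $\Theta$ given $(X,\mathcal G)$. Put $H'=D-[X']_c$. By (9), $\mathbb E\|H-H'\|_F^2=o(n)$.

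Conditioning further on $X'$ does not change the law of $\zeta$. Take $g$ from Lem. 7 with $\mathcal F=\sigma(X,X',\mathcal G)$. Then
$$\mathbb E\|(H-H')g\|_F^2\le\epsilon^{-1}\mathbb E\|H-H'\|_F^2=o(n).$$
Since $\zeta\approx g$ and $H-H'$ is bounded,
$$H\zeta\approx H'\zeta. \tag{15}$$

Let $\zeta'$ be drawn from the planted posterior given $(X',\Omega)$, so that $(\zeta',X')$ is planted. Put $\Sigma=\mathrm{diag}(b(1-q),a(1-w))$. Recursion (1) says exactly that
$$D=\mathrm{diag}\big((1-w)^{-1},(1-q)^{-1}\big)+\Sigma .$$
By (8) and Lem. 6, the posterior of $\zeta'$ therefore has score $\approx-H'\zeta'$. By (15), that of $\zeta$ has score $\approx-H'\zeta$. Applying Lem. 7 to both, we may couple them so that
$$\zeta\approx\zeta',\qquad\mathrm{ent}(\zeta\mid X,X',\mathcal G)=\mathrm{ent}(\zeta'\mid X',\Omega)+o(n). \tag{16}$$

**Step 3: the score of the message.** Since $\zeta'$ is Gaussian and $\zeta\approx\zeta'$, the maximum entropy property gives $\mathrm{ent}(\zeta\mid\mathcal G)\le\mathrm{ent}(\zeta')+o(n)$. Conditioning reduces entropy, so (16) yields
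$$I(X';\zeta\mid\mathcal G)\le I(X';\zeta'\mid\Omega)+o(n).$$
Also, (8), (10) and (16) give $\mathbb E|\ell(X',\zeta)-\ell(X',\zeta')|=o(n)$. Expanding the logarithms gives the two identities
$$\begin{aligned}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X'\mid\zeta,\mathcal G)\,\|\,P_\zeta\big)&=I(X';\zeta\mid\mathcal G)+\mathbb E\,\mathrm{KL}(P'\|P_0)-\mathbb E\,\ell(X',\zeta),\\ 0&=I(X';\zeta'\mid\Omega)+\mathbb E\,\mathrm{KL}(P'\|P_0)-\mathbb E\,\ell(X',\zeta').\end{aligned}$$
Subtracting shows that the first left side is $o(n)$.

By (11), it follows that $\mathbb E[X'\mid\zeta,\mathcal G]\approx\Lambda(\zeta)$. Using (10), (16) and Lem. 6,
$$\mathbb E\big[[X']\zeta\mid\zeta,\mathcal G\big]\approx[\Lambda(\zeta)]\zeta\approx[\Lambda(\zeta')]\zeta'\approx\Sigma\zeta .$$
Moreover, (15), (16) and Lem. 6 give
$$[X]_c\zeta\approx[X']_c\zeta\approx[X']_c\zeta'\approx[X']\zeta'\approx[X']\zeta,$$
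and (14) gives $[X]_c\hat\Theta\approx D\hat\Theta-h$. Conditional expectation preserves $\approx$. Substituting in (13), we find
$$\mathbb E[S_i\mid\zeta,\mathcal G]\approx(D-\Sigma)\hat\Theta-h-\mathrm{diag}(bq,aw)\Theta_i .$$
The first two terms are $\Pi_k$-measurable, which completes the induction. ∎

## Appendix C. Proof of Theorem 3: Exact Risk of Divide-and-Conquer

### C.1 Proof of the Lower Bound

Use the prior (5). By (12) and Lem. 2, the law of $\Theta$ given $\Pi_R$ has score $\approx h-\mathrm{diag}(1/e,1/f)\Theta$, where $h$ is $\Pi_R$-measurable and
$$e=(1+\epsilon+\lambda q_R)^{-1},\qquad f=1-q_R .$$
Let $(\bar U,\bar V)=\mathbb E[\Theta\mid\Pi_R]$. Center as in (14) and apply Lem. 7. This gives $\Theta\approx(\bar U+g_U,\bar V+g_V)$, where $g\sim N(0,\mathrm{diag}(e,f))$ is independent of $\Pi_R$. In particular,
$$\mathbb E\|\bar U_\alpha\|^2=m(1-e_\alpha)+o(n),\qquad\mathbb E\|\bar V_\alpha\|^2=n(1-f_\alpha)+o(n).$$

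Put $\tilde L=(\bar U+g_U)\gamma(\bar V+g_V)^\top$. The moment bounds give $\frac pm\mathbb E\|\tilde L-L_0\|_F^2\to0$. Every $\Pi_R$-measurable estimate of $\tilde L$ has mean squared error at least the expected conditional variance,
$$\sum_\alpha\gamma_\alpha^2\Big(nf_\alpha\mathbb E\|\bar U_\alpha\|^2+me_\alpha\mathbb E\|\bar V_\alpha\|^2+mne_\alpha f_\alpha\Big).$$
After multiplication by $p/m$, this converges to $\sum_\alpha\lambda_\alpha[1-(1-e_\alpha)(1-f_\alpha)]$. The original protocol does not depend on $\epsilon$, so we may let $\epsilon\to0$. Its Bayes risk is thus at least $\sum_\alpha\rho_R(\lambda_\alpha)-o(1)$.

Projecting the estimate onto the Frobenius ball of radius $\sqrt{rKm/p}$ does not increase its risk on $\mathcal L_K$, and it makes the normalized loss uniformly integrable. With probability tending to one, the matrix (5) lies in $\mathcal L_K$ and has strengths within $n^{-1/4}$ of the prescribed values. Some such matrix therefore satisfies the bound.

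For $t=1$, Step 1 and Lem. 7 give $\Theta\approx\hat\Theta+g$, where $g\sim N(0,H^{-1})$ given $(X,\Pi_0)$. The conditional mean of $g_U\gamma g_V^\top$ has squared Frobenius norm $O(1/p)$. The unrestricted Bayes estimator thus differs negligibly from $\hat\Theta_U\gamma\hat\Theta_V^\top$, which is $\Pi_1$-measurable. Hence the bound applies to every estimator. ∎

### C.2 Proof of the Upper Bound

By compactness, it suffices to treat sequences $L_0\in\mathcal L_K$ whose strengths converge. The final projection keeps the normalized loss bounded and cannot increase it, so a bound in probability suffices. Rounding errors, and components whose strength tends to zero, are negligible.

For the remaining components, let $\mathbf u_\alpha$ be the left singular vector and let $\mathbf v_\alpha$ be $\sqrt\phi$ times the right singular vector. The spikiness bound makes their entries $O(\log^2n/\sqrt n)$. For the random partition, Chebyshev's inequality gives the Gram condition of Lem. 1. By (7), that lemma applies with $\kappa_\alpha=1$.

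**The limit model.** Work in one sector with $\lambda>\lambda_c$, and first take $T=\infty$. We claim that after round $k$,
$$h_i=bq_ku+\sqrt a\,A_i\hat v_i,\qquad\|\hat v_i\|^2=\langle\hat v_i,v_i\rangle=\beta q_k. \tag{17}$$
This holds for $k=0$ with zero vectors. Assume it for $k-1$, and put $\eta=(t-1)bq_{k-1}$. The vector $h=\sum_{j\ne i}h_j$ satisfies $A_i^*h=0$, $\langle h,u\rangle=\eta$ and $\|h\|^2=\eta^2+\eta$.

Write $(w,q)=(w_k,q_k)$. By (3), the system
$$\hat u=(1-w)(h+bq\,u+\sqrt a\,A_i\hat v),\qquad\hat v=(1-q)(aw\,v_i+\sqrt b\,B_i\hat u) \tag{18}$$
has a unique solution. Taking inner products and using (1) gives $\langle\hat u,u\rangle=w$ and $\langle\hat v,v_i\rangle=\beta q$. Taking squared norms gives
$$\|\hat u\|^2=(1-w)^2\big((\eta+bq)^2+\eta+a\|\hat v\|^2\big),\qquad\|\hat v\|^2=(1-q)^2\big(a^2w^2\beta+b\|\hat u\|^2\big).$$
By (1) and (3), the unique solution is $\|\hat u\|^2=w$ and $\|\hat v\|^2=\beta q$.

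Next, (18) gives $B_i^*\hat v=(1-q)\sqrt b\,\hat u$ and $A_i^*\hat u=(1-w)\sqrt a\,\hat v$. Therefore
$$\sqrt a\,Y_i\hat v=(1+b+\eta)\hat u-h,\qquad\sqrt a\,Y_i^*\hat u=(1+a)\hat v. \tag{19}$$
For $k\ge2$, Lem. 1(ii) shows that the series in Algorithm 1 converges to the solution of (19), with ratio at most $(1+b)/(1+b+\eta)<1$. For $k=1$, equation (19) says that $\hat u$ is a left singular vector with value $y(\lambda)$. In both cases, $h_i=\hat u/(1-w)-h$ has the form (17).

By (17), the vectors $\bar u=\sum_ih_i/(1+\lambda q_R)$ and $\bar v=(\hat v_i)_i$ satisfy
$$\|\bar u\|^2=\langle\bar u,u\rangle=\frac{\lambda q_R}{1+\lambda q_R},\qquad\|\bar v\|^2=\langle\bar v,v\rangle=\phi q_R .$$
The component's normalized loss is $a\|uv^*-\bar u\bar v^*\|_F^2=\rho_R(\lambda)$. Different sectors are orthogonal, so these losses add.

**Finite matrices.** Each basis vector of the limit model is a polynomial in the $N_i$ and $N_i^*$ applied to some $u_\alpha$ or $v_{\alpha i}$. Truncating the solution of (18) for $k=1$ thus gives approximate singular vectors of the finite matrix $Y_i$, to any desired accuracy. They are asymptotically orthogonal. By Lem. 1(iii), they asymptotically span the singular space of each cluster of outliers.

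Within a cluster of equal limiting strengths, rotate the pairs $(\mathbf u_\alpha,\mathbf v_\alpha)$ to match the vectors posted by machine 1. This changes $L_0$ negligibly. By linearity, Lem. 1(i) holds uniformly over such rotations. In the limit model, $\langle\hat u_i,\hat u_1\rangle=w_1^2$ for $i>1$, so $P_i\hat u_1=w_1\hat u_i$. Round 1 therefore produces the vectors (18) up to $o_P(1)$, and $\hat\lambda$ is consistent.

Later rounds apply polynomials of fixed degree with convergent coefficients, so Lem. 1(i) transfers the calculation above. Using a finite $T$ causes an error that tends to zero as $T\to\infty$, uniformly for $\lambda\in[\lambda_c+\delta,K]$.

Finally, a component that is not started has $\lambda\le\lambda_c+\delta$ and loss $\lambda$. By continuity of $\rho_R$, this exceeds $\rho_R(\lambda)$ by an amount that vanishes with $\delta$. Choose $\delta$ small and then $T$ large. ∎

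## Appendix D. Proof of Corollaries 4 and 5

**Corollary 4(i).** Put $x=\lambda+\phi$ and $\theta=\phi(t-\phi)$. For $\lambda>\lambda_c$, equations (2) and (4) give
$$\rho_1(\lambda)=1+\phi+\frac\theta x-\frac1{x+1-2\phi-\theta/x},$$
where the last denominator equals $1+\lambda q_1>0$. Hence $\rho_1(\lambda)\to1+\phi$ as $\lambda\to\infty$. There are three cases.

- If $\theta\le0$, then $\rho_1<1+\phi$.
- If $0<\theta\le1$, the last denominator is less than $x$, and again $\rho_1<1+\phi$.
- If $\theta>1$, then $\rho_1-(1+\phi)\sim(\theta-1)/x>0$ for large $\lambda$.

When $\theta\le1$ and $\lambda\le\lambda_c$, we also have $\rho_1=\lambda\le\sqrt{\phi^2+1}<1+\phi$. So $\sup_\lambda\rho_1=1+\phi$ exactly when $\theta\le1$, that is, when $t\le\phi+1/\phi$. This includes $t=1$, which identifies the unrestricted minimax risk.

**Corollary 4(ii).** We have $\rho_1(\lambda_c)=\lambda_c$. For $t\ge\phi$, the term $\lambda(1-q_1)=\phi+\theta/x$ is nonincreasing beyond $\lambda_c$. The other term in (2) is less than one.

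**Corollary 4(iii).** The columns of the DFC-Proj estimate lie in a subspace of dimension $o(m)$ determined by block 1. Let $Q$ project onto its complement. Under (5), the squared error is at least $\|QU\gamma V^\top\|_F^2$.

Given $(X_1,V,\Omega)$, the rows of $U$ are independent, with covariances $C_\mu=\mathrm{diag}((1+b_\alpha)^{-1})+o_P(1)$. The conditional mean squared error is therefore at least $\sum_\mu Q_{\mu\mu}\operatorname{tr}(C_\mu\gamma V^\top V\gamma)$. This gives Bayes risk at least $\sum_\alpha\lambda_\alpha/(1+\lambda_\alpha/t)-o(1)$. Pass to $\mathcal L_K$ as in Sec. C.1, and let the strengths grow. ∎

**Corollary 5.** In (1), $q_k$ is strictly increasing in $q_{k-1}$, and $q_1>q_0$. Hence $q_k$ increases strictly to a positive limit. That limit solves (1) with $t=1$, whose positive solution is unique. Finally, (2) is strictly decreasing in $q_R$. ∎

## References

- Bandeira and van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*
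- Barnes, Han and Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR.*
- Benaych-Georges and Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*
- Boutsidis, Woodruff and Zhong (2016). Optimal principal component analysis in distributed and streaming models. *STOC.*
- Celentano, Montanari and Wu (2020). The estimation error of general first order methods. *COLT.*
- Dobriban, Leeb and Singer (2020). Optimal prediction in the linearly transformed spiked model. *Ann. Statist.*
- Fan, Wang, Wang and Zhu (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.*
- Few-round distributed principal component analysis: closing the statistical efficiency gap by consensus (2025). arXiv:2503.03123.
- Garber, Shamir and Srebro (2017). Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML.*
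- Gavish and Donoho (2017). Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory.*
- Gross (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.*
- Kacham and Woodruff (2023). Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.
- Ma, Lu and Baron (2017). Multiprocessor approximate message passing with column-wise partitioning. *ICASSP.*
- Mackey, Talwalkar and Jordan (2015). Distributed matrix completion and robust factorization. *JMLR*; arXiv:1107.0789.
- Miolane (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv preprint.
- Negahban and Wainwright (2012). Restricted strong convexity and weighted matrix completion. *JMLR.*
- Nica and Speicher (2006). *Lectures on the Combinatorics of Free Probability.*
- Rangan and Fletcher (2012). Iterative estimation of constrained rank-one matrices in noise. *ISIT.*
- Saade, Krzakala and Zdeborová (2015). Matrix completion from fewer entries: spectral detectability and rank estimation. *NIPS.*
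- Simchowitz, El Alaoui and Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC.*
- Subag (2018). Free energy landscapes in spherical spin glasses. arXiv preprint.
- Talagrand (1996). Transportation cost for Gaussian and other product measures. *GAFA.*
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Zhang, Duchi, Jordan and Wainwright (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NIPS.*
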